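# A short proof of strong convergence for split variational inequality problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sun, Lu, Jin and Peng studied a damped extragradient method for a split variational inequality problem with a monotone Lipschitz operator and infinitely many nonexpansive mappings. They proved that, if the problem is solvable and the parameters satisfy standard conditions, the iterates converge strongly to the solution of minimum norm. We give a short self-contained proof, consisting of one inequality and one argument by contradiction. It needs no preliminary bound on the iterates, no case distinction, no limit of the $W$-mappings and no maximal monotonicity. The weights of the $W$-mappings may be any numbers in $(0,1)$. Their positivity is needed, though not stated, in the original theorem.

**Keywords:** split variational inequality; extragradient method; $W$-mapping; minimum-norm solution

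**Mathematics Subject Classification:** 47H09, 47H10, 49J40

## 1. Introduction

Given a nonempty closed convex set $C$ in a real Hilbert space $H_1$ and an operator $A:H_1\to H_1$, the variational inequality problem of Stampacchia [1] asks for a point $x\in C$ with

$$\langle Ax,v-x\rangle\ge 0\quad\text{for all } v\in C. \tag{1.1}$$

Its solution set is written $VI(A,C)$. For monotone Lipschitz operators, the basic solution method is the extragradient method of Korpelevich [2].

Split problems add a constraint on the image of the solution under a bounded linear operator $B:H_1\to H_2$. Censor and Segal [3] studied them for fixed points, and Censor, Gibali and Reich [4] for variational inequalities. Tian and Jiang [5] gave a weakly convergent method for finding $x\in VI(A,C)$ such that $Bx$ is fixed by one nonexpansive mapping. Sun, Lu, Jin and Peng [6] passed to a sequence $\{T_k\}$ of nonexpansive mappings, that is, to the problem

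$$x\in VI(A,C)\quad\text{and}\quad Bx\in\bigcap_{k=1}^\infty \operatorname{Fix}(T_k). \tag{1.2}$$

Their method, Algorithm 3.1 below, combines the $W$-mappings of Shimoji and Takahashi [7] with a damping factor of Halpern type [8]. An earlier extragradient method for minimum-norm solutions is due to Yao, Noor and Liou [9]. The main result of [6], Theorem 3.1 there, is strong convergence to the minimum-norm solution of (1.2), when a solution exists and the parameters obey the conditions recalled in Section 3.

The proof in [6] first bounds the iterates and then treats two cases, according to whether their distance to the solution eventually decreases. It quotes five results: the existence and properties of the limit of the $W$-mappings [7], the lemmas of Xu [10] and Maingé [11], the demiclosedness principle [12], and the maximal monotonicity of $A+N_C$, where $N_C$ is the normal cone.

We know of no other published proof of this theorem, but several shortcuts are known for proofs of this type.

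- The case distinction can be moved into a lemma of Saejung and Yotkaew [13].
- It can also be avoided by putting the residual, divided by the damping parameter, into the error term of Xu's lemma. We recall this device from work of Wang and coauthors, such as [14, 15]. It is the closest precedent for Step 2 of our proof.
- Minty's lemma [16] can replace maximal monotonicity.
- Nested mappings can be handled through the condition of Nakajo, Shimoji and Takahashi [17]. Chancelier [18, Lemmas 12–14] verifies it for finitely many levels by induction. Our Lemma 2.2 is a telescoped form of such estimates.

There is also a general convergence theorem of Aoyama, Kimura and Kohsaka [19], which rests on the lemmas of Xu and Maingé. It does not apply directly, because the mapping that is damped in Algorithm 3.1 need not fix the solutions.

Our simplification comes from putting all the information into one inequality. For the minimum-norm solution $p$, we sharpen the basic estimate of [6] to

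$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\big(\|x_n-p\|^2-r_n\big)+\alpha_n\big(\|p\|^2-\|x_{n+1}\|^2\big),$$

where $r_n\ge0$ contains a residual for every constraint in (1.2). At a step that makes too little progress, $r_n$ is small and $x_{n+1}$ lies in a fixed ball of radius less than $\|p\|$. Infinitely many such steps would produce a solution of smaller norm than $p$. Remark 3.1 compares this argument with the one obtained from the shortcuts above.

Section 2 proves two short lemmas. Section 3 contains the algorithm, the theorem and its proof. Section 4 illustrates the role of the weights, and Section 5 concludes.

## 2. Preliminaries

In this section $H$ is a real Hilbert space and $K\subset H$ is nonempty, closed and convex. The symbol $\rightharpoonup$ denotes weak convergence, and $\operatorname{Fix}(T)=\{x:Tx=x\}$.

**Definition 2.1.** *A mapping $F:H\to H$ is monotone if $\langle Fu-Fv,u-v\rangle\ge0$ for all $u,v$. It is $L$-Lipschitz, where $L>0$, if $\|Fu-Fv\|\le L\|u-v\|$ for all $u,v$. It is nonexpansive if it is $1$-Lipschitz.*

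For $u\in H$ and $v\in K$, the metric projection $P_K$ satisfies the equivalent inequalities

$$\langle u-P_Ku,v-P_Ku\rangle\le0,\qquad \|P_Ku-v\|^2\le\|u-v\|^2-\|u-P_Ku\|^2. \tag{2.1}$$

We also use the identity

$$\|tu+(1-t)v\|^2=t\|u\|^2+(1-t)\|v\|^2-t(1-t)\|u-v\|^2. \tag{2.2}$$

Beyond these, we take for granted only the basic facts on weak convergence. Bounded sequences have weakly convergent subsequences, weakly convergent sequences are bounded, closed convex sets are weakly closed, and bounded linear operators preserve weak convergence.

The first lemma is classical [12, 16]. We include its proof to keep the argument self-contained.

**Lemma 2.1.** *Let $F:H\to H$ be monotone and continuous, and let $T:H\to H$ be nonexpansive.*

1. *$VI(F,K)=\{x\in K:\langle Fv,x-v\rangle\le0\text{ for all }v\in K\}$. In particular, this set is closed and convex.*
2. *If $v_n\in K$, $v_n\rightharpoonup x$ and $\limsup_n\langle Fv_n,v_n-v\rangle\le0$ for all $v\in K$, then $x\in VI(F,K)$.*
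3. *$\operatorname{Fix}(T)$ is closed and convex. If $v_n\rightharpoonup x$ and $v_n-Tv_n\to0$, then $Tx=x$.*

*Proof.* Monotonicity says that $\langle Fv,u-v\rangle\le\langle Fu,u-v\rangle$. Taking $u=x$ gives the inclusion $\subset$ in (1). For the converse, replace $v$ by $x+t(v-x)$ with $0<t\le1$, divide by $t$, and let $t\to0$.

In (2) we have $x\in K$, and taking $u=v_n$ gives $\langle Fv,x-v\rangle=\lim_n\langle Fv,v_n-v\rangle\le0$. So (1) applies.

Part (3) is the case $F=I-T$, $K=H$. Indeed, $I-T$ is monotone by the Cauchy–Schwarz inequality, and $VI(I-T,H)=\operatorname{Fix}(T)$. □

Given nonexpansive mappings $T_k:H\to H$ and weights $\lambda_k\in[0,1]$, the $W$-mappings [7] are defined by

$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}. \tag{2.3}$$

**Lemma 2.2.** *Let $q\in\bigcap_k\operatorname{Fix}(T_k)$ and put $c_k=\lambda_1\cdots\lambda_k(1-\lambda_k)$. For all $u\in H$ and $n\ge1$,*

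$$\sum_{k=1}^n c_k\|T_kU_{n,k+1}u-u\|^2\le\|u-q\|^2-\|W_nu-q\|^2. \tag{2.4}$$

*Proof.* Put $d_k=\|u-q\|^2-\|U_{n,k}u-q\|^2$. Since $\|T_kU_{n,k+1}u-q\|\le\|U_{n,k+1}u-q\|$, identity (2.2) gives

$$\lambda_k(1-\lambda_k)\|T_kU_{n,k+1}u-u\|^2\le d_k-\lambda_kd_{k+1}.$$

Multiply by $\lambda_1\cdots\lambda_{k-1}$ and sum over $1\le k\le n$. The right side telescopes to $d_1$, because $d_{n+1}=0$. □

## 3. Main results

We work under the following assumptions.

- $(R_1)$ $C$ is a nonempty closed convex subset of a real Hilbert space $H_1$, and $H_2$ is another real Hilbert space.
- $(R_2)$ $B:H_1\to H_2$ is bounded and linear, with adjoint $B^*$.
- $(R_3)$ $A:H_1\to H_1$ is monotone and $L$-Lipschitz.
- $(R_4)$ The mappings $T_k:H_2\to H_2$ are nonexpansive, and $W_n$ is given by (2.3) with $0<\lambda_k<1$ for all $k$.

Let $\Omega$ be the solution set of (1.2).

**Algorithm 3.1** ([6])**.** *Starting from any $x_1\in H_1$, set*

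$$\begin{aligned} y_n&=x_n-\tau_nB^*(I-W_n)Bx_n,\\ z_n&=P_C(y_n-\varsigma_nAy_n),\\ x_{n+1}&=P_C\big((1-\alpha_n)(y_n-\varsigma_nAz_n)\big), \end{aligned} \tag{3.1}$$

*where $0<\alpha_n<1$, $0<\varsigma_n<1/L$, $\tau_n>0$ and $\tau_n\|B\|^2\le1$.*

**Theorem 3.1.** *Assume $(R_1)$–$(R_4)$, $\Omega\ne\emptyset$, and*

- *$(C_1)$ $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
- *$(C_2)$ $0<\liminf_n\varsigma_n\le\limsup_n\varsigma_n<1/L$;*
- *$(C_3)$ $\liminf_n\tau_n>0$.*

*Then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to $P_\Omega0$, the point of $\Omega$ of minimum norm.*

In [6] it is also assumed that $\sup_n\tau_n\|B\|^2<1$ and, through the lemma on $W$-mappings, that $\sup_k\lambda_k<1$. Neither is needed here. That lemma is printed in [6] with $\lambda_k\ge0$, which must be read as $\lambda_k>0$: Example 4.1 shows that the theorem is otherwise false. Remark 4.1 finds the limit when a weight vanishes.

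*Proof.* By Lemma 2.1, $\Omega$ is closed and convex, so $p=P_\Omega0$ is well defined. Put $q=Bp$, $u_n=Bx_n$ and $e_{n,k}=T_kU_{n,k+1}u_n-u_n$. By (2.3),

$$U_{n,k}u_n=u_n+\lambda_ke_{n,k}\qquad(1\le k\le n). \tag{3.2}$$

The constants $c_k$ of Lemma 2.2 are positive by $(R_4)$. Define

$$r_n=\tau_n\sum_{k=1}^nc_k\|e_{n,k}\|^2+(1-\varsigma_nL)\big(\|y_n-z_n\|^2+\|z_n-x_{n+1}\|^2\big)\ge0 .$$

**Step 1.** We show that, for all $n$,

$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\big(\|x_n-p\|^2-r_n\big)+\alpha_n\big(\|p\|^2-\|x_{n+1}\|^2\big). \tag{3.3}$$

Expanding the square, and using $\tau_n\|B\|^2\le1$ and then Lemma 2.2, we get

$$\begin{aligned} \|y_n-p\|^2&\le\|x_n-p\|^2-2\tau_n\langle u_n-q,u_n-W_nu_n\rangle+\tau_n\|u_n-W_nu_n\|^2\\ &=\|x_n-p\|^2-\tau_n\big(\|u_n-q\|^2-\|W_nu_n-q\|^2\big)\\ &\le\|x_n-p\|^2-\tau_n\sum_{k=1}^nc_k\|e_{n,k}\|^2 . \end{aligned} \tag{3.4}$$

For $v\in C$, (2.1) gives $\varsigma_n\langle Ay_n,z_n-v\rangle\le\langle y_n-z_n,z_n-v\rangle$. Since $A$ is $L$-Lipschitz,

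$$\varsigma_n\langle Az_n,z_n-v\rangle\le\langle y_n-z_n,z_n-v\rangle+\varsigma_nL\|y_n-z_n\|\,\|z_n-v\|. \tag{3.5}$$

Put $w_n=y_n-\varsigma_nAz_n$. The function $h(w)=\|w-p\|^2-\|w-x_{n+1}\|^2$ is affine, so (2.1) gives

$$\|x_{n+1}-p\|^2\le h\big((1-\alpha_n)w_n\big)=(1-\alpha_n)h(w_n)+\alpha_n\big(\|p\|^2-\|x_{n+1}\|^2\big). \tag{3.6}$$

By Lemma 2.1(1), $\langle Az_n,p-z_n\rangle\le0$. Using this, and then (3.5) with $v=x_{n+1}$, we obtain

$$\begin{aligned} h(w_n)&=\|y_n-p\|^2-\|y_n-x_{n+1}\|^2+2\varsigma_n\langle Az_n,p-x_{n+1}\rangle\\ &\le\|y_n-p\|^2-\|(y_n-z_n)+(z_n-x_{n+1})\|^2+2\varsigma_n\langle Az_n,z_n-x_{n+1}\rangle\\ &\le\|y_n-p\|^2-\|y_n-z_n\|^2-\|z_n-x_{n+1}\|^2+2\varsigma_nL\|y_n-z_n\|\,\|z_n-x_{n+1}\|\\ &\le\|x_n-p\|^2-r_n . \end{aligned}$$

The last line follows from $2ab\le a^2+b^2$ and (3.4). Substituting in (3.6) proves (3.3).

**Step 2.** Fix $\varepsilon>0$. We claim that there is $N$ such that

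$$\|x_{n+1}-p\|^2-\varepsilon\le(1-\alpha_n)\big(\|x_n-p\|^2-\varepsilon\big)\qquad(n\ge N). \tag{3.7}$$

Suppose not. Then, by (3.3), there are infinitely many $n$ with

$$\|x_{n+1}\|^2+\frac{1-\alpha_n}{\alpha_n}\,r_n<\|p\|^2-\varepsilon. \tag{3.8}$$

Along a subsequence of these indices, $x_{n+1}\rightharpoonup x^\dagger$ for some $x^\dagger$ with $\|x^\dagger\|^2\le\|p\|^2-\varepsilon$. Until the claim is proved, all limits are taken along this subsequence.

By (3.8) and $\alpha_n\to0$, we have $r_n\to0$. Conditions $(C_2)$ and $(C_3)$ then give

$$z_n-x_{n+1}\to0,\qquad y_n-z_n\to0,\qquad e_{n,k}\to0\quad\text{for each fixed }k.$$

Also $y_n-x_n=\tau_n\lambda_1B^*e_{n,1}$ by (3.2), so $\|y_n-x_n\|^2\le\tau_n\|e_{n,1}\|^2\le r_n/c_1\to0$. Hence $z_n\rightharpoonup x^\dagger$ and $u_n=Bx_n\rightharpoonup Bx^\dagger$.

For each $v\in C$, the right side of (3.5) tends to $0$. Since $\liminf_n\varsigma_n>0$, Lemma 2.1(2) gives $x^\dagger\in VI(A,C)$.

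Now fix $k$, and put $v_n=U_{n,k+1}u_n$ for $n>k$. Then

$$v_n=u_n+\lambda_{k+1}e_{n,k+1},\qquad T_kv_n=u_n+e_{n,k}.$$

Thus $v_n\rightharpoonup Bx^\dagger$ and $v_n-T_kv_n\to0$, and Lemma 2.1(3) gives $Bx^\dagger\in\operatorname{Fix}(T_k)$. So $x^\dagger\in\Omega$ and $\|x^\dagger\|<\|p\|$, contrary to the choice of $p$. This proves (3.7).

Iterating (3.7) and using $\sum_n\alpha_n=\infty$, we find

$$\|x_{n+1}-p\|^2-\varepsilon\le\big(\|x_N-p\|^2-\varepsilon\big)\prod_{j=N}^n(1-\alpha_j)\longrightarrow0 .$$

Since $\varepsilon>0$ was arbitrary, $x_n\to p$. □

**Remark 3.1.** The table compares this proof with that of [6], and with the proof obtained by inserting the shortcuts of Section 1 into [6] in their usual form.

| Task | In [6] | With known shortcuts | Here |
|---|---|---|---|
| Bounding the iterates | Induction | Induction | Not needed, by (3.8) |
| Non-monotone distances | Two cases and Maingé's lemma | The lemma of [13], or a subsequence attaining a limit superior that is first shown to be finite | No separate argument |
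| The family $\{T_k\}$ | The limit mapping, its fixed points, and uniform convergence on bounded sets | A separate induction over the levels | One telescoping sum, included in $r_n$ |
| Identifying weak limits | Demiclosedness and maximal monotonicity | Demiclosedness and Minty's lemma | Minty's lemma for both constraints |
| Final limit | Xu's lemma, and a second argument in the second case | Xu's lemma or [13] | One product, the elementary step behind Xu's lemma |

The computation in Step 1 is the usual extragradient estimate, and the term $\|p\|^2-\|x_{n+1}\|^2$ already appears in [6]. The difference is that we keep two quantities discarded there, namely $\|u_n-q\|^2-\|W_nu_n-q\|^2$ and $\|z_n-x_{n+1}\|^2$. The first controls all the $T_k$ at once. The second carries the bound in (3.8) from $x_{n+1}$ to the other iterates.

The two remaining convergence theorems of [6] are special cases.

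**Theorem 3.2.** *Assume $(R_1)$–$(R_3)$, $(C_1)$–$(C_3)$ and $\sup_n\tau_n\|B\|^2<1$. Let $T:H_2\to H_2$ be nonexpansive, and suppose that $\hat\Omega=\{x\in VI(A,C):Bx\in\operatorname{Fix}(T)\}$ is nonempty. Then the iterates of Algorithm 3.1, with $T$ in place of $W_n$, converge strongly to $P_{\hat\Omega}0$.*

*Proof.* Choose $\lambda\in(0,1)$ with $\lambda\ge\sup_n\tau_n\|B\|^2$. Take $T_1=T$, $T_k=I$ for $k\ge2$, and all weights equal to $\lambda$. Then $I-W_n=\lambda(I-T)$, and Theorem 3.1 applies with step sizes $\tau_n/\lambda$. □

**Theorem 3.3.** *Assume $(R_1)$, $(R_3)$, $(C_1)$, $(C_2)$ and $VI(A,C)\ne\emptyset$. Then the iterates of Algorithm 3.1, with its first line replaced by $y_n=x_n$, converge strongly to $P_{VI(A,C)}0$.*

*Proof.* Apply Theorem 3.1 with $H_2=H_1$, $B=T_k=I$, $\lambda_k=1/2$ and $\tau_n=1$. □

## 4. Illustrations

Both examples are computed exactly. In each, $H_1=H_2=C=\mathbb R$, $A=0$, $L=1$, $B=I$, $\varsigma_n=1/2$ and $\alpha_n=1/(n+1)$.

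**Example 4.1.** Let $T_1u=T_2u=2-u$ and $T_k=I$ for $k\ge3$, so that $\Omega=\{1\}$. Take $\tau_n=1/2$. If $\lambda_1=0$, or if $\lambda_1=\lambda_2=1$, then $W_n=I$ for $n\ge2$. Hence $x_n=2x_2/n\to0\notin\Omega$. So in $(R_4)$ the interval $(0,1)$ cannot be replaced by $[0,1)$ or by $(0,1]$.

**Example 4.2.** Let $T_ku=1$ for all $k$ and $u$, so that again $\Omega=\{1\}$. Take $\lambda_k=k/(k+1)$ and $\tau_n=1$. Both choices are allowed in Theorem 3.1 and lie outside the range treated in [6]. The iteration reads

$$x_{n+1}=\frac{n}{n+1}\cdot\frac{1+x_n}{2}.$$

For $x_1=-1$ it gives $x_n=1-2/n\to1$.

**Remark 4.1.** Theorem 3.1 also determines the limit when zero weights are allowed and the other hypotheses are kept. Suppose that $0\le\lambda_k<1$ for all $k$, and let $m$ be the first index with $\lambda_m=0$. Then $U_{n,m}=I$ for $n\ge m$. So no $W_n$ changes if $(T_k,\lambda_k)$ is replaced by $(I,1/2)$ for all $k\ge m$. The iterates therefore converge strongly to the minimum-norm point of

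$$\{x\in VI(A,C):Bx\in\operatorname{Fix}(T_k)\text{ for all }k<m\}.$$

## 5. Conclusions

The strong convergence theorem of Sun, Lu, Jin and Peng follows from inequality (3.3) and the minimality of $\|P_\Omega0\|$. Apart from basic Hilbert space facts, the proof uses only Minty's lemma and a telescoping sum, both proved above. Under the remaining hypotheses of Theorem 3.1, it also allows weights in $(0,1)$ that approach $1$, and step sizes with $\tau_n\|B\|^2=1$.

## Use of AI tools declaration

This note was written by an AI system. The attributions to [13–16] are made from memory and were not checked against those papers. No proof depends on them.
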